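# The price of a correct primal-dual answer in Huge-Scale Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear problems with at most $r$ nonzeros per row and $q$ per column, the subgradient method of Nesterov and Shpirko finds a primal-dual $\epsilon$-solution in $O(1/\epsilon^2)$ iterations of cost $O(rq\log n)$. We determine how much of the factor $rq$ is necessary. We count the matrix entries read on normalized linear programs with nonnegative costs, bounded solutions and unrestricted dimension. Deterministic methods need $\Theta(rq/\epsilon^2)$ entries. For randomized methods that are never wrong, the answer is $(q+r\sqrt q)/\epsilon^2$ up to logarithms, and a rounded subgradient scheme attains it. We also find, up to logarithms, the dependence on the error probability and on the permitted norm of the dual output. Finally, under the Orthogonal Vectors hypothesis and for polynomially related $r$ and $q$, the cost $r\sqrt q$ of tracking the largest violation along arbitrary sparse steps cannot be improved polynomially, even after polynomial preprocessing.

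**Keywords:** Linear programming, huge-scale problems, lower complexity bounds, zero-error methods, randomized rounding.

## 1 Introduction

**1. Motivation.** Consider the primal-dual pair

$$f^*=\min_{x\ge0}\{\langle c,x\rangle:\ Ax=b\}=\max_{y\in R^m}\{\langle b,y\rangle:\ A^Ty\le c\},\tag{1.1}$$

where the $m\times n$ matrix $A$ has at most $r$ nonzeros in each row and $q$ in each column. Nesterov and Shpirko [11] solve this problem, and its conic generalization, by sparse subgradient steps. A step changes $q$ dual variables, and each of them enters $r$ constraints. If the data are normalized and the solutions have size at most $\rho$, accuracy $\epsilon$ takes $O(T)$ steps, where $T=\rho^2/\epsilon^2$. Thus the method reads $O(rqT)$ entries of $A$ in any dimension, and its answer is always correct.

Is the product $rq$ necessary? For matrix games, sampling replaces such a product by a sum [7, 5]. In the sparse case this gives the rate $\tilde O((r+q)/\epsilon^2)$; see [3], which also contains refinements for numerically sparse matrices. However, these methods can return a wrong answer. The zero-error version in [5] checks its answer by a pass over the whole matrix, which is the operation one wants to avoid in a huge-scale problem.

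We show that the cost of a guaranteed answer is, in general, neither the sum nor the product. On the class of problems defined below, the worst-case expected number of entries read by the best method is as follows.

| Type of method | Entries read |
|---|---|
| Deterministic | $rq\,T$ |
| Never wrong, output satisfies $\lVert y\rVert\le\lambda\rho$, with $\lambda\ge11$ | $(q+r\sqrt q+rq/\lambda^2)\,T$ |
| Never wrong | $(q+r\sqrt q)\,T$ |
| Wrong with probability at most $\delta\le1/6$ | $(q+r\min\{\sqrt q,\ln\frac1\delta\})\,T$ |

The first line is tight up to a constant factor, and the others up to logarithmic factors. So the bound of [11] is optimal for deterministic methods. It stays optimal for zero-error methods whose dual output has norm $O(\rho)$. But the accuracy criterion of [11] does not restrict this norm, and that freedom is worth a factor $\min\{r,\sqrt q\}$, up to logarithms.

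The closest lower bounds known to us concern games without row and column sparsity constraints. Grigoriadis and Khachiyan [7] separated deterministic from randomized methods by an adversary argument. Clarkson, Hazan and Woodruff [5] proved, for linear classification, the bound $\Omega((m+n)/\epsilon^2)$ with bounded error. They also showed that zero-error methods may need a constant fraction of all nonzeros. Their output is confined to the unit ball. We use both the adversary idea and the planted entries of [5]. Our contribution is the joint dependence on $r$, $q$ and $T$, in particular the intermediate rate $r\sqrt q$ and the two trade-offs.

Recent bounds of order $\epsilon^{-2/3}$ for games [9, 8] count full matrix-vector products, so they do not measure the cost of sparse steps. The conditional bounds of [10] concern the dependence on accuracy in packing problems.

**2. Contents.** Section 2 proves the lower bounds in the table. They hold a fortiori for the conic problems of [11]. Section 3 proves the upper bounds, for linear programs only. For the zero-error methods we also bound the number of arithmetic operations. The gain is asymptotic, and we report no experiments.

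A count of entries says nothing about the work done after the whole matrix has been read. Therefore, in Section 4 we allow polynomial preprocessing and prove a conditional lower bound on the cost of one sparse update.

**3. Notation and generalities.** We write $a_j$ for the columns of $A$, $y^i$ for the coordinates of $y$, $e_j$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean norm. Throughout,

$$r\ge3,\qquad q\ge5,\qquad\rho\ge1,\qquad0<\epsilon\le\tfrac1{140},\qquad T=\rho^2/\epsilon^2 .$$

The notation $\tilde O$ hides powers of $\ln(nT)$. The class $\mathcal P=\mathcal P(r,q,\rho)$ consists of the problems (1.1), of any dimensions, such that:

- $c$ and the rows of $A$ have at most $r$ nonzeros, while $b$ and the columns of $A$ have at most $q$;
- $\|b\|=\|a_j\|=1$ for all $j$, and $c\ge0$;
- some optimal pair satisfies $\|x^*\|_1\le\rho$ and $\|y^*\|\le\rho$.

The first condition is the uniform sparsity assumption (3.1) of [11]. Following (2.27) of [11], we call $(x,y)$ an *$\epsilon$-solution* if

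$$x\ge0,\quad\|Ax-b\|\le\epsilon,\quad g(y)\stackrel{\rm def}{=}\max_j[\langle a_j,y\rangle-c^j]\le\epsilon,\quad\langle c,x\rangle-\langle b,y\rangle\le\epsilon.\tag{1.2}$$

If $x\ge0$ and $g(y)\le\epsilon$, then $\langle c,x\rangle\ge\langle y^*,Ax\rangle$ and $\langle b,y\rangle=\langle x^*,A^Ty\rangle$. Hence

$$\langle c,x\rangle\ge f^*-\|y^*\|\,\|Ax-b\|,\qquad\langle b,y\rangle\le f^*+\rho\epsilon.\tag{1.3}$$

A *method* knows $r,q,\rho,\epsilon,b,c$ and the positions of the nonzeros of $A$, listed by rows and by columns. It reads their values one at a time and returns a pair $(x,y)$. It has *error $\delta$* if, on every problem in $\mathcal P$, it returns an $\epsilon$-solution with probability at least $1-\delta$. In Section 2, all computation other than reading is free. In Section 3, arithmetic, rounding and drawing a biased random bit have unit cost.

## 2 Lower complexity bounds

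We describe the hard problems by their dual constraints. Each constraint is understood to be divided by the norm of its coefficient vector.

We start with a *frame*, which turns one objective coefficient into $\Omega(T)$ separate demands. Let $\alpha=20\epsilon$. Let $N=2^L$ be the largest power of two with $7\alpha\sqrt N\le\rho$, and put $\gamma=\alpha\sqrt N$. Then

$$7\gamma\le\rho<10\gamma,\qquad N=\Theta(T).$$

The frame has one variable $y^o$, which is the objective to be maximized, and one variable for each node of a complete binary tree with $N$ leaves. With $\mu=(4/3)^L/\sqrt N\le1$, its constraints are

$$y^o\le\gamma,\qquad\mu y^o-y^{\rm root}\le0,\qquad3y^u-4y^v\le0\quad(v\text{ a child of }u).\tag{2.1}$$

Its *reference point* has $y^o=\gamma$ and value $\alpha(4/3)^t$ at each node of height $t$. This point is feasible, and its squared norm is at most $\gamma^2+\gamma^2\sum_{t\ge0}(8/9)^t=10\gamma^2$.

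**Lemma 1** *Add new variables and constraints to (2.1), keeping the objective. Suppose that the reference point has a feasible extension whose new coordinates have squared norm at most $39\gamma^2$. Then some optimal pair satisfies $\|x^*\|_1=1$ and $\|y^*\|\le\rho$. Moreover, every $\epsilon$-solution has $y^v\ge5\epsilon$ at each leaf $v$ of the frame.*

**Proof:**
Let $y^*$ be this extension, so that $\|y^*\|\le7\gamma$. Let $x^*$ be the coordinate vector of the constraint $y^o\le\gamma$. Both points are feasible and have value $\gamma$, so they are optimal.

By (1.2) and (1.3), any $\epsilon$-solution has $y^o\ge\gamma-7\gamma\epsilon-\epsilon\ge\gamma/2-\epsilon$. The second constraint in (2.1) gives $y^{\rm root}\ge\mu y^o-\sqrt2\epsilon$, and hence $y^{\rm root}+5\epsilon\ge\mu\gamma/2$. On each edge we have $3y^u-4y^v\le5\epsilon$, that is,

$$y^v+5\epsilon\ge\tfrac34(y^u+5\epsilon).$$

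Thus, at a leaf, $y^v+5\epsilon\ge(3/4)^L\mu\gamma/2=\alpha/2=10\epsilon$. □

Now we build the main family. Let $s$ be the largest power of two with $2s+1\le q$. Then $s\ge2$ and $s\ge q/4$. To each leaf $v$ of the frame we attach two *blocks* $B,B'$, each consisting of $s$ new variables, and the constraint

$$y^v-\frac1{\sqrt{2s}}\sum_{i\in B\cup B'}y^i\le0.\tag{2.2}$$

Next, we bound the block variables from above while keeping $c$ sparse. Make these $2Ns=2^{L'}$ variables the leaves of a second complete binary tree, with new variables at its inner nodes. With $\beta=\alpha\sqrt{2/s}\le\alpha$, impose

$$y^{{\rm root}'}\le\beta(4/3)^{L'},\qquad4y^v-3y^u\le0\quad(v\text{ a child of }u\text{ in the second tree}).\tag{2.3}$$

Finally, each block $B$ receives $r-2$ *hidden columns* $j$, with constraints

$$\frac1{\sqrt s}\sum_{i\in B}\xi_{ij}y^i\le0,\qquad\xi_{ij}\in\{-1,1\}.\tag{2.4}$$

Only the signs $\xi_{ij}$ vary within the family. A hidden column is *balanced* if its signs sum to zero. A problem is *balanced* if all its hidden columns are, and *admissible* if at most one is not. A block $B$ is *heavy* for $y$ if

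$$\sum_{i\in B}y^i>2\epsilon\sqrt s .$$

For a balanced matrix $A$ and a hidden column $j$, let $A^{j,S}$ be the admissible matrix obtained by making this column negative exactly on the subset $S$ of its block.

**Lemma 2** *1) Every admissible problem belongs to $\mathcal P$. Each of its $\epsilon$-solutions has at least $N$ heavy blocks, and all block variables of this solution are at most $25\epsilon$.*

*2) Suppose that a run of a method on a balanced problem returns $y$. Let $j$ be a hidden column of a block that is heavy for $y$. Let $S$ be the set of rows in which this run has read a negative entry of column $j$. If*

$$\sum_{i\in S}y^i\le\tfrac12\epsilon\sqrt s,\tag{2.5}$$

*then, with the same random bits, the method gives a wrong answer on $A^{j,S}$.*

**Proof:**
1) A block variable enters $r$ constraints, and any other variable enters at most three. Columns have at most $2s+1\le q$ nonzeros. The vector $b$ has one nonzero, and $c\ge0$ has two.

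For each leaf of the frame, choose one of its blocks whose hidden columns are all balanced. Set its variables to $\beta$, and those of the other block to zero. Give the value $\beta(4/3)^t$ to the inner nodes of height $t$ in the second tree. This extends the reference point and satisfies (2.2)–(2.4). The new coordinates have squared norm at most $9\cdot2Ns\beta^2=36\gamma^2$. So Lemma 1 applies.

For an $\epsilon$-solution, Lemma 1 and (2.2) give

$$\sum_{i\in B\cup B'}y^i\ge(5-\sqrt2)\,\epsilon\sqrt{2s}>4\epsilon\sqrt s.$$

Hence $B$ or $B'$ is heavy. On the edges of the second tree we have $y^v-5\epsilon\le\frac34(y^u-5\epsilon)$. Therefore its leaves are at most $\beta+5\epsilon\le25\epsilon$.

2) The matrices $A$ and $A^{j,S}$ agree on all entries read, so the two runs coincide. At their common output, the modified constraint has value

$$\frac1{\sqrt s}\Big(\sum_{i\in B}y^i-2\sum_{i\in S}y^i\Big)>\epsilon.\qquad\square$$

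**Theorem 1** *For every method there is a problem in $\mathcal P$ with $m+n=O((r+q)T)$ on which the expected number of entries read is:*

*(a) $\Omega(rqT)$, if the method is deterministic and always correct;*

*(b) $\Omega\left(\left[q+r\min\left\{\sqrt q,\ 1+\frac{\ln(1/\delta)}{\ln q}\right\}\right]T\right)$, if it has error $\delta\in[0,\frac16]$ (for $\delta=0$ the minimum is $\sqrt q$);*

*(c) $\Omega(rqT/\lambda^2)$, if it has error zero and always returns $\|y\|\le\lambda\rho$, where $\lambda\ge1$.*

*All implied constants are absolute.*

**Proof:**
1. *Part (a).* In each hidden column, answer the first $s/2$ distinct reads with a plus and all later ones with a minus. These answers agree with some balanced matrix $A$. So the method stops, and its output has at least $N$ heavy blocks.

Suppose that it has read at most $s/2$ entries in some hidden column $j$ of a heavy block. Then $S=\emptyset$ and (2.5) holds, so the method is wrong on $A^{j,\emptyset}$. Hence it reads more than $N(r-2)s/2$ entries of $A$.

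2. *Part (b), the term containing $r$.* Run the method on any fixed balanced problem. Let $k\ge0$ be the largest integer with

$$k\le\sqrt s/50,\qquad s^k\delta\le\tfrac16.$$

Let $H_j$ be the event that the output is an $\epsilon$-solution for which the block of hidden column $j$ is heavy. By Lemma 2,

$$\sum_j\Pr(H_j)\ge\tfrac56N(r-2).$$

Let $E_j$ be the event that $H_j$ occurs and at most $k$ entries of column $j$ are read. On $E_j$ we have $\sum_{i\in S}y^i\le25\epsilon k$, which implies (2.5). Split $E_j$ according to the value of $S$. On each part, the method is wrong on one fixed problem $A^{j,S}$, so that part has probability at most $\delta$. There are at most $(1+s/2)^k\le s^k$ parts. Thus $\Pr(E_j)\le\frac16$.

There are $2N(r-2)$ hidden columns. So the expected number of reads is at least

$$(k+1)\sum_j[\Pr(H_j)-\Pr(E_j)]\ge\tfrac12(k+1)N(r-2).$$

By the choice of $k$, we have $k+1=\Omega\big(\min\{\sqrt q,\,1+\ln(1/\delta)/\ln q\}\big)$.

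3. *Part (b), the term $qT$.* Here we extend the frame differently. Attach to each leaf $v$ a set $B_v$ of $q-1$ new variables. Choose secret indices $i_v\in B_v$ uniformly and independently, and impose

$$y^v-y^{i_v}-\frac1q\sum_{i\in B_v\setminus\{i_v\}}y^i\le0,\qquad-y^{i_v}\le0,\qquad y^i\le0\quad(i\in B_v\setminus\{i_v\}).$$

The sparsity pattern does not depend on the secrets. Setting $y^{i_v}=\alpha$ and the other new variables to zero shows, by Lemma 1, that the problem is in $\mathcal P$.

The first coefficient vector has norm below $\frac32$. So any $\epsilon$-solution has $y^i\le\epsilon$ on $B_v\setminus\{i_v\}$, and $y^{i_v}\ge5\epsilon-\epsilon-\frac32\epsilon>\epsilon$. Thus a correct output identifies $i_v$.

Reading an entry in row $i\in B_v$ reveals only whether $i=i_v$, and entries in rows outside $B_v$ do not depend on $i_v$. Fix the random bits and the other secrets, and follow the path of negative answers. We see that the method can be correct after at most $k$ reads in $B_v$ for at most $k+1$ values of $i_v$. Take $k+1=\lfloor(q-1)/2\rfloor$. Then, with probability at least $\frac56-\frac12$, the method makes at least $k+1$ reads in $B_v$. Summing over $v$ gives $\Omega(qN)$ expected reads for some choice of the secrets. Together with item 2, this proves (b).

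4. *Part (c).* Run the method on a fixed balanced problem. There are finitely many matrices $A^{j,S}$. So, with probability one, (2.5) fails for every hidden column of every heavy block. At least $N/2$ heavy blocks satisfy

$$\sum_{i\in B}(y^i)^2\le2\lambda^2\rho^2/N\le200\lambda^2\alpha^2.$$

For each of their hidden columns, the Cauchy–Schwarz inequality gives $200\lambda^2\alpha^2|S|>\epsilon^2s/4$. Thus $\Omega(q/\lambda^2)$ entries are read in each of at least $N(r-2)/2$ columns. □

Items 1, 2 and 4 remain valid if the method is also told all magnitudes $|A_{ij}|$. Only item 3 hides magnitudes.

## 3 Methods attaining the bounds

A subgradient step may change $q$ coordinates, but its $\ell_1$-norm is at most $\sqrt q$ times its length. This suggests evaluating the constraints at a rounded point, which changes in only about $\sqrt q$ coordinates per step.

Unbiased rounding of this kind is used for gradient compression in [1]. To keep its errors from accumulating, we apply it to the dyadic partial sums of [6]. Maintaining matrix-vector products on several scales is also a known technique; see [4] and its references. What matters here is that the rounded point is explicit and its slacks are known exactly.

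Let $y_0=0$ and $y_k=y_{k-1}+d_k$ for $k\le K=2^\ell$, with $\ell\ge1$. Each $d_k$ has at most $q$ nonzeros and norm at most $h$, and it may depend on all earlier random choices. Fix $\theta\in(0,1]$ and put

$$\Lambda=\ln(8(n+1)K),\qquad\tau=\theta h/\sqrt{\ell\Lambda}.$$

Let $k'$ be obtained from $k\ge1$ by clearing its lowest nonzero binary digit, and let $\Delta_k=y_k-y_{k'}$. Round each coordinate of $\Delta_k$, independently and without bias, to an adjacent multiple of $\tau$. Call the result $\tilde\Delta_k$, and define

$$\tilde y_0=0,\qquad\tilde y_k=\tilde y_{k'}+\tilde\Delta_k.\tag{3.1}$$

**Lemma 3** *With probability at least $\frac34$, for all $k\le K$ we have*

$$|\langle a,\tilde y_k-y_k\rangle|\le\theta h\quad\text{for all }a\in\{b,a_1,\dots,a_n\},\tag{3.2}$$

$$\|\tilde y_k-y_k\|^2\le16\,\theta\ell^2\sqrt q\,Kh^2.\tag{3.3}$$

*After an $O(m+n)$ initialization that reads no entry of $A$, one can maintain $\tilde y_k$, $\|\tilde y_k\|^2$, $\langle b,\tilde y_k\rangle$, $g(\tilde y_k)$ and an index attaining $g(\tilde y_k)$. The expected total cost is*

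$$O\Big(K\ell\,\big[q+\theta^{-1}r\sqrt{q\ell\Lambda}\,\log(2n)\big]\Big).$$

**Proof:**
Let $C(k)=\{k,k',k'',\dots\}\setminus\{0\}$ and $\zeta_k=\tilde\Delta_k-\Delta_k$. Then $|C(k)|\le\ell$ and $\tilde y_k-y_k=\sum_{i\in C(k)}\zeta_i$.

The vector $\Delta_i$ is determined before it is rounded. Given the past, the coordinates of $\zeta_i$ are therefore independent, centered, and confined to intervals of length $\tau$. For a unit vector $a$, Hoeffding's lemma bounds the conditional mean of $e^{t\langle a,\zeta_i\rangle}$ by $e^{t^2\tau^2/8}$. Conditioning successively along the fixed set $C(k)$ and optimizing in $t$, we get

$$\Pr\big(|\langle a,\tilde y_k-y_k\rangle|>\theta h\big)\le2e^{-2\theta^2h^2/(\ell\tau^2)}=2e^{-2\Lambda}.$$

By the union bound, (3.2) fails with probability less than $\frac18$.

Next, $\sum_{k\le K}(k-k')=K(1+\ell/2)\le2K\ell$. Hence

$$\sum_{k\le K}\|\Delta_k\|_1\le2K\ell h\sqrt q.\tag{3.4}$$

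Rounding a number $z$ gives variance at most $\tau|z|$, and $\tau\le\theta h$. So the quantity $\ell\sum_{i\le K}\|\zeta_i\|^2$ has mean at most $2\theta\ell^2\sqrt qKh^2$. It bounds $\|\tilde y_k-y_k\|^2$ for every $k$. By Markov's inequality, (3.3) fails with probability at most $\frac18$.

It remains to count operations. Forming and rounding $\Delta_k$ from the stored steps costs $O(q(k-k'))$. Since $C(k')\subseteq C(k-1)$, passing from $\tilde y_{k-1}$ to $\tilde y_k$ adds $\tilde\Delta_k$ and removes some earlier terms. Each term is removed at most once.

A number $z$ is rounded to a nonzero value with probability at most $|z|/\tau$. By (3.4), the expected total number of coordinate changes is at most $4K\ell h\sqrt q/\tau$. For each change we read one row, correct at most $r$ slacks, and update their maximum in a binary tree, as in [11]. This costs $O(r\log(2n))$. □

Now we run a constant-step version of the switching scheme of [11], taking its decisions at the rounded points. Let $h=\epsilon/2$, and let $j_k$ attain $g(\tilde y_k)$.

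$$\begin{aligned}\textbf{For }k\ge0\textbf{ do:}\quad\textbf{if }g(\tilde y_k)\le\epsilon\textbf{, then (F):}&\quad y_{k+1}=y_k+hb,\\ \textbf{else (G):}&\quad y_{k+1}=y_k-ha_{j_k}.\end{aligned}\tag{3.5}$$

Since $c\ge0$, the first step has type (F). For $k\ge1$, let $\mathcal F_k$ and $\mathcal G_k$ be the sets of indices $i<k$ of the two types, and let $F_k=|\mathcal F_k|$. Let $\hat y_k$ be the point with the largest objective value among $\tilde y_i$, $i\in\mathcal F_k$. Put

$$x_k=\frac1{F_k}\sum_{i\in\mathcal G_k}e_{j_i},\qquad\Gamma_k=\langle c,x_k\rangle-\langle b,\hat y_k\rangle.$$

Then $y_k=hF_k(b-Ax_k)$. We stop as soon as

$$\|y_k\|\le\epsilon hF_k\quad\text{and}\quad\Gamma_k\le\epsilon.\tag{3.6}$$

This test costs $O(q)$ per step. When it holds, $(x_k,\hat y_k)$ is an $\epsilon$-solution *whatever the rounding errors were*, because $g(\hat y_k)$ was computed exactly.

**Lemma 4** *Let $K\ge260T$, and let (3.2) hold. Then scheme (3.5) stops within $K$ steps, and $\|y_k\|\le10\rho$ at all indices before the stopping one.*

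**Proof:**
By (3.2), we have $\langle b,y_i\rangle\le\langle b,\hat y_k\rangle+h$ for $i\in\mathcal F_k$, and $\langle a_{j_i},y_i\rangle\ge c^{j_i}+h$ for $i\in\mathcal G_k$. Therefore

$$\|y_k\|^2=kh^2+2h\sum_{i\in\mathcal F_k}\langle b,y_i\rangle-2h\sum_{i\in\mathcal G_k}\langle a_{j_i},y_i\rangle\le h^2(4F_k-k)-2hF_k\Gamma_k.$$

Since $k\ge F_k$, this gives $\Gamma_k\le\frac32h\le\epsilon$. On the other hand, (1.3) gives $-\Gamma_k\le\rho\|y_k\|/(hF_k)+2\rho h$. Substituting this bound and using $\rho\ge1$, we obtain

$$(\|y_k\|-\rho)^2\le\rho^2+h^2(8\rho F_k-k).$$

Consequently,

$$\|y_k\|\le2\rho+h\sqrt{8\rho F_k},\qquad8\rho F_k\ge k-\rho^2/h^2.$$

If $F_k\ge8\rho/h^2$, the first inequality gives $\|y_k\|/(hF_k)\le\frac54h$, so (3.6) holds. By the second inequality, this happens once $k\ge65\rho^2/h^2=260T$. Before stopping we have $F_k<8\rho/h^2$, and hence $\|y_k\|\le10\rho$. □

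Taking $\tilde y_k=y_k$ in this lemma recovers the deterministic bound of $O(rqT)$ entries from [11].

**Theorem 2** *There is a method for $\mathcal P$ with error zero whose expected number of reads and operations, after an $O(m+n)$ initialization with no reads, is*

$$\tilde O\big((q+r\sqrt q)\,T\big).$$

*For any $\lambda\ge11$, one can also guarantee $\|y\|\le\lambda\rho$, with the bound $\tilde O\big((q+r\sqrt q+rq/\lambda^2)\,T\big)$.*

**Proof:**
Take $\theta=1$, and let $K$ be the power of two in $[260T,520T)$. Run (3.5) for at most $K$ steps. If (3.6) is reached, recover $\hat y_k$ by replaying the recorded coordinate changes. Otherwise, undo all changes and start again with new random bits. By Lemmas 3 and 4, the expected number of attempts is at most $\frac43$. Lemma 3 bounds the expected cost of each.

For the second statement, take

$$\theta=\min\Big\{1,\ \frac{(\lambda-10)^2}{2080\,\ell^2\sqrt q}\Big\},$$

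and also restart if $\|\hat y_k\|>\lambda\rho$. Since $Kh^2\le130\rho^2$, inequality (3.3) bounds the rounding error by $(\lambda-10)\rho$. By Lemma 4, an attempt still succeeds with probability at least $\frac34$. Finally, $\theta^{-1}=\tilde O(1+\sqrt q/\lambda^2)$. □

The last line of the table follows from Theorem 2 and a reduction to the following known result.

**Sublinear perceptron** ([5], Section 2). *Given $n'\ge2$ vectors $w_j$ in the unit ball and $\eta\in(0,1)$, this algorithm makes $O(\eta^{-2}\log n')$ iterations. Each reads one vector, and one coordinate of all the vectors. It returns a point $u$ in the unit ball and a probability vector $\pi$ supported on the vectors read. With probability at least $\frac12$,*

$$\min_j\langle w_j,u\rangle\ge\omega-\eta,\qquad\omega\stackrel{\rm def}{=}\Big\|\sum_j\pi_jw_j\Big\|.$$

**Theorem 3** *For $0<\delta\le\frac16$, there is a method for $\mathcal P$ with error $\delta$ that reads $\tilde O\big((q+r\ln\frac1\delta)\,T\big)$ entries in expectation.*

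**Proof:**
Let $h=\epsilon/2$, $R=3\rho$ and $\eta=h/(25R)$. For a given $t\in[0,R]$, we show how to find one of the following:

$$\text{(i) } y\text{ with }g(y)\le h,\ \langle b,y\rangle\ge t-h;\qquad\text{(ii) } x\ge0\text{ with }\langle c,x\rangle+R\|Ax-b\|\le t.$$

Put $(a_0,c^0)=(-b,-t)$ and $(a_{n+1},c^{n+1})=(0,0)$. For $0\le j\le n+1$, define

$$\nu_j=3+c^j/R,\qquad w_j=\nu_j^{-1}\big(-a_j,\ (c^j+h)/R\big).$$

These vectors lie in the unit ball. An iteration of the perceptron reads at most $q+r$ entries of $A$, and $\omega$ can be computed exactly from the columns read.

We test the output by the sampling estimator of [5]. For $u\ne0$, draw $i$ with probability $(u^i)^2/\|u\|^2$. Then $w_j^i\|u\|^2/u^i$ has mean $\langle w_j,u\rangle$ and variance at most one. One row of $A$ provides this estimate for all $j$. Medians of means over $O(\eta^{-2}\ln(n/\delta'))$ draws give all the products within $\eta$, except with probability $\delta'\le\frac16$.

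Accept if all estimates are at least $\omega-2\eta$, and repeat the perceptron otherwise. The expected number of trials is at most three. Except with probability $3\delta'$, the accepted pair satisfies $\min_j\langle w_j,u\rangle\ge\omega-3\eta$.

Suppose that $\omega>3\eta$. Then all $\langle w_j,u\rangle$ are positive. Write $u=(u',u'')$ with $u''$ scalar. The index $j=n+1$ gives $u''>0$, and $y=Ru'/u''$ satisfies (i).

Suppose that $\omega\le3\eta$. Put $z_j=\pi_j/\nu_j$, $P=\sum z_j$ and $C=\sum z_jc^j$, with sums over $0\le j\le n+1$. Then

$$3P+C/R=1,\qquad C+hP\le3\eta R,\qquad\Big\|\sum z_ja_j\Big\|\le3\eta.$$

Hence $P\ge\frac14$ and $C+R\|\sum z_ja_j\|\le6\eta R-h/4<0$. Since $c\ge0$, this forces $z_0>0$. So $x=(z_1,\dots,z_n)/z_0$ satisfies (ii).

The point $y=0$ satisfies (i) at $t=0$, and $x=0$ satisfies (ii) at $t=R$. Make $J=\lceil\log_2(R/h)\rceil$ bisection steps with $\delta'=\delta/(3J)$. With probability at least $1-\delta$, we obtain $x\ge0$ and $y$ with $g(y)\le h$ and

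$$\langle c,x\rangle-\langle b,y\rangle+3\rho\|Ax-b\|\le2h=\epsilon.$$

By (1.3), this implies $2\rho\|Ax-b\|\le(1+\rho)\epsilon$. Thus (1.2) holds. □

## 4 Cost of an update after preprocessing

Both the procedure of [11] and Lemma 3 handle arbitrary sparse steps. We now show that preprocessing is unlikely to improve either of them substantially at this task.

A *tracker with tolerance $\theta$* receives a matrix with unit columns and sparsity parameters $r,q$, and preprocesses it in time polynomial in $m+n$. Starting from $y_0=0$, it then receives polynomially many steps, each with at most $q$ nonzeros and norm at most one. After each step it reports $\max_j\langle a_j,y_k\rangle$. Each report must be within $\theta$ of the true value with probability at least $\frac23$.

The update rule of [11] is a tracker with tolerance zero and cost $O(rq\log n)$ per step. Lemma 3 gives tolerance one at amortized cost $q+r\sqrt q$, up to logarithms. The term $q$ is needed just to read a step.

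The *Orthogonal Vectors hypothesis* concerns two sets of $M$ vectors in $\{0,1\}^D$, with $D=\Theta(\log^2M)$. It states that, for every $\eta>0$, no bounded-error algorithm decides in time $O(M^{2-\eta})$ whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized Strong Exponential Time Hypothesis [12]. Time is measured on a word RAM, and our reduction uses only short dyadic numbers.

**Theorem 4** *Assume this hypothesis. Fix $\kappa>0$ and $\eta\in(0,1)$, and let $r=\lceil q^\kappa\rceil$. Then no tracker with tolerance one has amortized cost $O((r\sqrt q)^{1-\eta})$ per step. No tracker with tolerance zero has amortized cost $O((rq)^{1-\eta})$ per step.*

**Proof:**
Suppose that the first tracker exists and has preprocessing time $O((m+n)^C)$, with $C\ge1$. Pad the vectors with zeros so that $D$ is a power of four. Choose $q$ to be a power of four such that $n=rq=\Theta(M^{1/C})$.

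As is usual in lower bounds for dynamic problems (cf. [2]), split the first set into $\lceil M/n\rceil$ parts of $n$ vectors, repeating vectors if necessary. We build one matrix for each part. Divide the part into $q$ groups of $r$ vectors, and give each group its own $2D$ rows. A vector $u$ becomes the unit column $(u,\mathbf 1-u)/\sqrt D$ on the rows of its group. Rows have at most $r$ nonzeros. For large $M$, columns have $D\le q$ nonzeros, and $m=2Dq\le n$.

For each vector $v$ of the second set, move $y$ to the point that equals $-3\sqrt D\,(v,0)$ in every group. One unit step subtracts $1/\sqrt q$ from all $q$ copies of a coordinate, so $3D^{3/2}\sqrt q$ steps suffice. At this point,

$$\max_j\langle a_j,y\rangle=-3\min_u\langle u,v\rangle .$$

This value is zero if the part contains a vector orthogonal to $v$, and at most $-3$ otherwise. Tolerance one distinguishes the two cases. Then reverse the steps and pass to the next $v$. A majority vote among $O(\log M)$ independent trackers makes all decisions correct with probability at least $\frac23$.

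Up to powers of $\log M$, the total time is

$$\frac Mn\Big(n^C+M\sqrt q\,(r\sqrt q)^{1-\eta}\Big)=O\big(M^2n^{-\eta/2}\big)=O\big(M^{2-\eta/(2C)}\big).$$

This contradicts the hypothesis.

With tolerance zero, it suffices to move to $-(v,0)/\sqrt q$ in every group and back. This takes at most $2D$ steps, and the same calculation applies. □

Theorem 4 concerns general sequences of steps. It does not give a lower bound on the time needed to solve (1.1) after preprocessing, since a method may exploit the structure of its own trajectory.
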